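\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Eigenvalue fluctuations without a fourth moment]{Fluctuations of eigenvalues of Wigner matrices without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Wigner matrices whose entries have $2+\eps$ moments, and count the eigenvalues above a level in $(-2,2)$ at distance at least $n^{-\kappa}$ from the edges, for a small $\kappa=\kappa(\eps)$. Under a non-degeneracy condition we prove a central limit theorem and a moderate deviation principle for this number and for the corresponding eigenvalue. The variance is Gustavsson's logarithm plus an explicit contribution of the large entries. This gives necessary and sufficient tail conditions for Gustavsson's theorem, at fixed nonzero levels and at levels approaching the edge, and the two conditions differ. For regularly varying tails of index $\alpha\in(2,4)$ the variance has order $n^{2-\alpha/2+o(1)}$ at levels bounded away from zero.
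\end{abstract}
\maketitle

\section{Introduction}

Gustavsson's central limit theorem (CLT) for the eigenvalue counting function of the GUE is known to be universal among Wigner matrices with light tails. We study what becomes of it, and of the accompanying moderate deviations, when the tails are heavy.

Let $M_n=(Z_{jk})$ be an $n\times n$ Hermitian matrix with independent entries on and above the diagonal. Those above the diagonal are copies of $Z$, and those on it are copies of a real variable $Z'$. The two atom distributions do not depend on $n$. Throughout we assume that, for some $\eps\in(0,1]$,
\begin{equation}\label{mom}
\E Z=\E Z'=0,\qquad \E|Z|^2=1,\qquad \E|Z|^{2+\eps}+\E|Z'|^{2+\eps}<\infty .
\end{equation}
Either $Z$ is real and $\beta=1$, or $Z$ is complex with $\E Z^2=0$ and $\beta=2$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W_n=M_n/\sqrt n$, and let $N(y)$ be the number of them in $[y,\infty)$. We write $\varrho_{sc}$ for the semicircle law on $[-2,2]$ and for its density, and put
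$$
g_n(y):=\frac1{\beta\pi^2}\log\bigl(n(2-|y|)^{3/2}\bigr).
$$
For the GUE, Gustavsson \cite{Gus} showed that
\begin{equation}\label{gus}
\frac{N(y_n)-c_n}{\sqrt{g_n(y_n)}}\to N(0,1)
\end{equation}
in distribution with $c_n=\E N(y_n)$, both in the bulk and near the edge, provided $g_n(y_n)\to\infty$. The GOE was treated in \cite{OR}. The result was carried over to Wigner matrices matching four Gaussian moments in \cite{TV,OR,DV}. The matching condition was removed in \cite{BM,LS} in the bulk and in \cite{BEY} close to the edge; see \cite{BMP} for joint fluctuations and further references. All these works assume at least a large number of finite moments. For the largest eigenvalue, in contrast, the exact condition is known: by Lee and Yin \cite{LY}, the Tracy--Widom law holds if and only if $t^4P(|Z|>t)\to0$.

We find the exact conditions for \eqref{gus} within the class \eqref{mom}. At a fixed level $0<|y|<2$, it holds for some centering if and only if $\E\min(|Z|,t)^4=o(\log t)$. For $n^{-\kappa}\le2-y_n\le(\log n)^{-3}$, with $\kappa$ small, the condition is $t^4P(|Z|>t)=o(\log t)$. In that window the semicircle centering is correct if and only if $t^4P(|Z|>t)=o(\sqrt{\log t})$.

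These criteria follow from one limit theorem, stated in Section 2, which also describes fluctuations beyond the thresholds. Section 3 draws the consequences, Sections 4--6 contain the proof, and Section 7 treats single eigenvalues.

\section{Global moderate deviations without a fourth moment}

We say that real random variables $X_n$ satisfy the \emph{moderate deviation principle (MDP) at scale} $a_n\to\infty$ if $X_n/a_n$ satisfies a large deviation principle \cite{DZ} with speed $a_n^2$ and rate function $x^2/2$. D\"oring and Eichelsbacher proved the MDP for the normalized counting function at all scales $1\ll a_n\ll\sqrt{g_n}$, in the bulk \cite{DE1} and near the edge \cite{DE2}. In \cite{DE2} the entries have a finite moment of sufficiently high order and match the Gaussian ones to order four. For the asymptotics of the variance, exponential decay is required as well.

Less is known when the fourth moment is infinite. For tails of index $\alpha\in(2,4)$, Benaych-Georges and Maltsev \cite{BGM} proved that the trace of the resolvent at a fixed non-real point has Gaussian fluctuations of order $n^{1-\alpha/4}$. Aggarwal \cite{Agg} proved a local semicircle law and bulk universality under $2+\eps$ moments. Neither result determines the fluctuations of $N(y)$. The closest result we know for $N(y)$ is He's CLT \cite{He} for sparse matrices, where the fluctuations come from $\tr W_n^2$.

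For $y=2\cos\theta$ with $0<\theta<\pi$, define
$$
\xi_y(r):=\frac1\pi\arg\bigl(1-re^{-2\ii\theta}\bigr)\in(-1,1),\qquad r\ge0 .
$$
Informally, this is the average shift of $N(y)$ caused by one entry of $W_n$ of squared modulus $r$. For small $r$ it is close to $r\sin(2\theta)/\pi$, which is the mechanism of \cite{He}. As $y\to2$ it tends to $0$ for $r<1$ and to $1$ for $r>1$. This agrees with the threshold at which an entry creates an outlier \cite{Dia}. With $r=|Z|^2/n$, put
\begin{align*}
\sigma_n^2(y)&:=g_n(y)+\binom n2\E\,\xi_y(r)^2,\\
b_n(y)&:=\binom n2\E\Bigl[\xi_y(r)-\frac{r\sin2\theta}{\pi}\Bigr],\\
v_n&:=n^2\,\E\min(r,r^2)=\E\min(|Z|^4,n|Z|^2).
\end{align*}

\begin{theorem}\label{main}
Assume \eqref{mom}. There is $\kappa=\kappa(\eps)>0$ such that the following holds, also along subsequences. Let $y_n$ and $\sigma_n=\sigma_n(y_n)$ satisfy
\begin{equation}\label{hyp}
|y_n|\le2-n^{-\kappa},\qquad v_n=O(n^{\kappa}\sigma_n^2).
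\end{equation}
Then $(N(y_n)-\E N(y_n))/\sigma_n$ converges in distribution to $N(0,1)$ and satisfies the MDP at every scale $1\ll a_n\ll\sigma_n$. Moreover $\V(N(y_n))=(1+o(1))\sigma_n^2$ and
\begin{equation}\label{mean}
\E N(y_n)=n\varrho_{sc}([y_n,\infty))+b_n(y_n)+o(\sigma_n)+O(n^{-2\kappa}v_n).
\end{equation}
\end{theorem}

\begin{remark}
The second condition in \eqref{hyp} is automatic if $\E|Z|^{4-2\kappa}<\infty$, since then $v_n=O(n^\kappa)$. It also holds for regularly varying tails of index in $(2,4)$ when $y_n$ stays away from $0$. The first condition is a real restriction of our method. The exponent $\kappa$ is small, so we do not reach the levels closest to the edge, which \cite{DE2} covers under its stronger assumptions.
\end{remark}

We will often use the bounds, uniform in $y$,
\begin{equation}\label{xi}
|\xi_y(r)|\le C\min(r,1),\qquad|\pi\xi_y(r)-r\sin2\theta|\le C\min(r,r^2).
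\end{equation}
They give $|b_n|\le Cv_n$ and $c\log n\le\sigma_n^2\le C(v_n+\log n)$.

\section{Universal and non-universal atom distributions}

We first determine when the large entries are invisible. Write $\bar F(t)=P(|Z|>t)$, and call $c_n=n\varrho_{sc}([y_n,\infty))$ the \emph{classical centering}.

\begin{theorem}\label{iff}
Assume \eqref{mom}, and let $\kappa$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] Let $y_n=y$ be fixed with $0<|y|<2$. Then \eqref{gus} holds for some $c_n$ if and only if $\E\min(|Z|,t)^4=o(\log t)$ as $t\to\infty$.
\item[(b)] Let $n^{-\kappa}\le2-y_n\le(\log n)^{-3}$. Then \eqref{gus} holds for some $c_n$ if and only if $t^4\bar F(t)=o(\log t)$. It holds with the classical centering if and only if $t^4\bar F(t)=o(\sqrt{\log t})$.
\item[(c)] If $\E|Z|^4<\infty$, then \eqref{gus} holds with the classical centering for all $|y_n|\le2-n^{-\kappa}$. For $y_n=0$ it suffices that $\E|Z|^{4-2\kappa}<\infty$.
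\end{itemize}
In each case, whenever \eqref{gus} holds, its left-hand side satisfies the MDP at every scale $1\ll a_n\ll\sqrt{\log n}$.
\end{theorem}

\begin{proof}
Part (c) follows from Theorem \ref{main}: in the first case $v_n=O(1)$, and in the second $\xi_0=0$ and $v_n=O(n^\kappa)$.

In (a) and (b), $|\xi_{y_n}(r)|$ increases with $r$, and $|\xi_{y_n}(1)|=|1/2-\theta/\pi|\ge c$. Hence $\sigma_n^2-g_n\ge cn^2\bar F(\sqrt n)$. Let $\alpha=\sup\{q:\E|Z|^q<\infty\}$. If $\alpha<4$, then $v_n\le n^{2-\alpha/2+o(1)}$, while $n^2\bar F(\sqrt n)\ge n^{2-\alpha/2-o(1)}$ along a subsequence. Along it \eqref{hyp} holds and $\sigma_n^2\gg g_n$. So \eqref{gus} fails, as do the tail conditions.

We may thus assume $\alpha\ge4$. Then $v_n\le n^{o(1)}$ and Theorem \ref{main} applies. It shows that \eqref{gus} holds for some $c_n$ if and only if $n^2\E\xi_{y_n}(r)^2=o(\log n)$. In that case $c_n=\E N(y_n)+o(\sigma_n)$, the MDP holds, and the classical centering is admissible if and only if $b_n=o(\sqrt{\log n})$.

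In (a) we have $|\xi_y(r)|\asymp\min(r,1)$, so $n^2\E\xi_y(r)^2\asymp\E\min(|Z|,\sqrt n)^4$. This proves (a).

In (b) the lower bound on $\sigma_n^2-g_n$ shows that $t^4\bar F(t)=o(\log t)$ is necessary. Assume this condition. Then $v_n=o(\log^2n)$ and $\theta v_n=o(\sqrt{\log n})$. For $r\le1/2$, the series $\pi\xi_y(r)=\sum_{j\ge1}r^j\sin(2j\theta)/j$ gives $|\pi\xi_y(r)-r\sin2\theta|\le4\theta r^2$. Therefore $\sigma_n^2-g_n$ and $b_n$ both lie between
$$
cn^2\bar F(\sqrt n)-o(\sqrt{\log n})\quad\text{and}\quad n^2\bar F(\sqrt{n/2})+o(\sqrt{\log n}).
$$
Both assertions of (b) follow.
\end{proof}

For example, if $t^4\bar F(t)\to a\in(0,\infty)$, then at a fixed level $|y|<2$ Theorem \ref{main} gives
$$
\V(N(y))\sim\frac1{\pi^2}\Bigl(\frac1\beta+\frac a4\,y^2(4-y^2)\Bigr)\log n .
$$
For these matrices Gustavsson's theorem fails at every fixed $y\ne0$, and the Tracy--Widom law fails too. Nevertheless \eqref{gus} holds in the window of (b). For heavier tails the large entries dominate.

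\begin{theorem}\label{rv}
Assume \eqref{mom}, and let $\bar F$ be regularly varying of index $-\alpha$, with $2<\alpha<4$. Put $\mu_n=\binom n2\bar F(\sqrt n)$. Let $y_n\le2-n^{-\kappa}$ and $y_n\to y=2\cos\theta\in(0,2]$. Then \eqref{hyp} holds, and with $\xi_2:=1_{(1,\infty)}$,
\begin{gather*}
\frac{\sigma_n^2}{\mu_n}\to\frac\alpha2\int_0^\infty\xi_y(r)^2r^{-1-\alpha/2}\,dr,\\
\frac{\E N(y_n)-n\varrho_{sc}([y_n,\infty))}{\mu_n}\to\frac{\sin(\alpha(\pi/2-\theta))}{\sin(\alpha\pi/2)} .
\end{gather*}
At the edge $y=2$ both limits equal $1$.
\end{theorem}

\begin{proof}
Put $a=\alpha/2$. The measures $\mu_n^{-1}\binom n2P(r\in\cdot)$ converge vaguely on $(0,\infty)$ to $ar^{-1-a}dr$. By Karamata's theorem, $\min(r,r^2)$ is uniformly integrable for them, and $v_n\asymp\mu_n$. Also $\xi_{y_n}\to\xi_y$ locally uniformly away from $r=1$. By \eqref{xi} we may pass to the limit in $\sigma_n^2/\mu_n$ and $b_n/\mu_n$. The first limit is positive, which gives \eqref{hyp}. For the second, take imaginary parts in
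$$
\int_0^\infty\bigl(\log(1+wr)-wr\bigr)\,ar^{-1-a}\,dr=\frac{\pi w^a}{\sin\pi a},\qquad w=e^{\ii(\pi-2\theta)} .
$$
The case $\theta=0$ is immediate. Now use \eqref{mean}.
\end{proof}

\section{Adding one row}

We begin the proof of Theorem \ref{main}. Replacing $W_n$ by $-W_n$, we assume $y=y_n\ge0$; the argument does not distinguish open from closed half-lines. Put
$$
R=n^\kappa,\qquad\tau=\eps^2/100,\qquad p=v_n/n,\qquad\omega_0=e^{\ii\theta},\qquad\xi=\xi_y .
$$
Then $c/n\le p\le Cn^{-\eps/2}$. Of the first condition in \eqref{hyp} we use only the weaker bound $1/R\le\theta\le\pi/2$.

Constants $c,C$ may depend on the atom distributions, and $n$ is always large. We write $O_*(B)$ for a quantity bounded by $R^{C_0}B$, where $C_0$ is an absolute constant. The exponent $\kappa$ is chosen last, so small that all powers of $R$ which occur are less than $n^{\tau/10}$. Logarithms and arguments are principal. The standard concentration inequalities used below are in \cite{BLM}.

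Fix $0\le k<n$ and $z$ with $\Im z\ge1/n$. Let $h_1,\dots,h_k$ be copies of $Z/\sqrt n$ and let $h_0$ be a copy of $Z'/\sqrt n$, all independent. Put $r_b=|h_b|^2$. Splitting each $r_b$ according to whether $r_b\le1$ gives
\begin{equation}\label{L1}
\E\Bigl|\sum_b(r_b-1/n)w_b\Bigr|\le C\sqrt p\,\max_b|w_b|,\qquad w\in\C^k .
\end{equation}
Define
$$
T=z-\sum_br_bw_b,\qquad\hat S=z-\frac1n\sum_bw_b,\qquad F(w)=\E\arg T-\arg\hat S .
$$
Let $\mathcal W$ be the convex set of all $w$ with $\Im w_b\le0$, $|w_b|\le R^2$ and $|\hat S-\omega_0|\le\theta/4$. On it $\Im\hat S\ge\theta/3$ and $|\hat S|\ge1/2$. Put
$$
\nu=\sqrt p+|\hat S-\omega_0|+\frac1n\sum_b|w_b-\omega_0^{-1}| .
$$

Now let $H$ be a deterministic $k\times k$ matrix of the symmetry class of $W_n$. Let $G=(z-H)^{-1}$, and let $w$ be its diagonal. The Schur complement
$$
S=z-h_0-h^*Gh=T-Y,\qquad Y=h_0+\sum_{b\ne c}\bar h_bG_{bc}h_c ,
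$$
lies in the upper half-plane. A direct calculation gives
\begin{equation}\label{Y2}
\begin{aligned}
\E Y^2&=\frac2{\beta n^2}\Bigl(\tr G^2-\sum_bw_b^2\Bigr)+O(1/n),\\
\E|Y|^2&=\frac2{\beta n^2}\Bigl(\|G\|_{\HS}^2-\sum_b|w_b|^2\Bigr)+O(1/n).
\end{aligned}
\end{equation}
Put $\psi^2=1/n+\|G\|_{\HS}^2/n^2$. Martingale differences satisfy $\|\sum d_j\|_q^2\le C_q\sum\|d_j\|_q^2$ for $q\ge2$. Applying this twice gives $\|Y\|_{2+\eps}\le C\psi$.

\begin{lemma}\label{row}
The function $F$ is Lipschitz on $\mathcal W$ for the $\ell^1$ norm, with constant $O_*(p/n)$. If $w\in\mathcal W$, then
\begin{align}
F(w)&=k\,\E[\pi\xi(r)-r\sin2\theta]+O(1/n)+O_*(p\nu),\label{rowF}\\
\E\arg S&=\arg\hat S+F(w)-\tfrac12\Im\bigl(\hat S^{-2}\E Y^2\bigr)\notag\\
&\qquad+O_*(p\psi)+O\bigl(\psi^{2+\eps/2}+n^{-\tau}\psi^2\bigr),\label{rowE}\\
\V(\arg S)^{1/2}&=\bigl(k\pi^2\V(\xi(r))+\E(\Im(Y/\hat S))^2\bigr)^{1/2}\notag\\
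&\qquad+O_*(\sqrt{p\nu})+O\bigl(\psi^{1+\eps/4}+n^{-\tau}\psi\bigr).\label{rowV}
\end{align}
\end{lemma}

\begin{proof}
Let $U$ be obtained from $T$ by replacing some of the $r_b$ by $1/n$ and at most two of them by $0$. By \eqref{L1}, $\E|U-\hat S|=O_*(\sqrt p)$. Choose $C'$ with $\E\min(|Z|^2,C')\ge1/2$. Hoeffding's inequality for the variables $\min(r_b,C'/n)|\Im w_b|$ shows that $\Im U\ge\theta/10$ outside an event of probability $e^{-\sqrt n}$.

On the exceptional event we use $\Im U\ge1/n$. This replaces powers of $R$ by powers of $n$ in the bounds below, so by H\"older's inequality the event contributes less than any power of $n$. We ignore it from now on. Note also that $|U-rw_b|\ge\Im U$ for all $r\ge0$.

\emph{The mean of the diagonal part.} For scalars $U,w$ define
$$
\Lambda_{U,w}(r)=\log(U-rw)-\log U,\qquad\chi_{U,w}(r)=\Lambda_{U,w}(r)+rw/U .
$$
On the convex set $\Im U\ge\theta/10$, $\Im w\le0$, $|w|\le R^2$, the derivatives
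$$
\partial_U\chi=\frac1{U-rw}-\frac1U-\frac{rw}{U^2},\qquad\partial_w\chi=\frac rU-\frac r{U-rw}
$$
are $O_*(\min(r,r^2))$. Replace the $r_b$ by their mean $1/n$, one at a time. The $b$th step changes $\E\log T$ by $\E[\chi_{U,w_b}(r_b)-\chi_{U,w_b}(1/n)]$, with $U$ as above and independent of $r_b$. Replacing $(U,w_b)$ by $(\omega_0,\omega_0^{-1})$ costs
$$
O_*(p/n)\bigl(\E|U-\omega_0|+|w_b-\omega_0^{-1}|\bigr).
$$
Since $\Im\chi_{\omega_0,\omega_0^{-1}}(r)=\pi\xi(r)-r\sin2\theta$, summing over $b$ gives \eqref{rowF}.

Let $T_b=T+r_bw_b$. The same replacement and the bound on $\partial_U\chi$ give $\E T_b^{-1}=\hat S^{-1}+O_*(p)$. The bound on $\partial_w\chi$ gives $\E[r_b/T]=n^{-1}\E T_b^{-1}+O_*(p/n)$. Thus $\partial_{w_b}(\E\log T-\log\hat S)=O_*(p/n)$, which is the Lipschitz bound.

\emph{The variance of the diagonal part.} Let $V=\arg T-\pi\sum_b\xi(r_b)$. Setting $r_b=0$ changes $V$ by $\Im(\Lambda_{T_b,w_b}-\Lambda_{\omega_0,\omega_0^{-1}})(r_b)$. This quantity is bounded by $2\pi$. It is also $O_*(r_b\min(1,d_b))$, where $d_b=|T_b-\omega_0|+|w_b-\omega_0^{-1}|$, because $\Lambda$, $\partial_U\Lambda$ and $\partial_w\Lambda$ are $O_*(r)$. Its square is therefore $O_*(\min(r_b,r_b^2)d_b)$. The Efron--Stein inequality gives $\V(V)=O_*(p\nu)$.

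\emph{The off-diagonal part.} Put $q=2+\eps/2$ and $m=15/\eps$, so that $1/(2+\eps)+1/m\le1/q$. Since $|T^{-1}-\hat S^{-1}|=O_*(\min(1,|T-\hat S|))$, we have
$$
\|T^{-1}-\hat S^{-1}\|_m=O_*(p^{1/(2m)})\le n^{-\tau},\qquad\|Y/T\|_q\le C\psi .
$$
Taylor's formula for $|Y/T|\le1/2$, and the bound $|\arg S-\arg T|\le\pi$ otherwise, give
\begin{align*}
\arg S-\arg T&=-\Im(Y/T)+O(|Y/T|^{q/2})\\
&=-\Im\bigl(Y/T+Y^2/(2T^2)\bigr)+O(|Y/T|^q).
\end{align*}
By the first line, $\arg S=\pi\sum_b\xi(r_b)-\Im(Y/\hat S)+V$, up to an error of $L^2$ norm $O(\psi^{1+\eps/4}+n^{-\tau}\psi)$. The first two terms are uncorrelated. This proves \eqref{rowV}.

The second line gives \eqref{rowE} once we show $\E[Y/T]=O_*(p\psi)$. The term $h_0$ contributes nothing. For $b\ne c$, write $1/T=f(r_b,r_c)$ with the other variables fixed. Since $h_b$ and $h_c$ are centered, in $\E[\bar h_bh_cf]$ we may replace $f$ by
$$
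f(r_b,r_c)-f(r_b,0)-f(0,r_c)+f(0,0)=O_*(\min(r_b,1)\min(r_c,1)).
$$
By Cauchy--Schwarz, $\E|h_b|\min(r_b,1)\le\sqrt p/n$. Finally, $\sum_{b,c}|G_{bc}|\le n^2\psi$.
\end{proof}

We also need a small ball estimate of a standard kind.

\begin{lemma}\label{ball}
Let $x$ have independent coordinates, each distributed as $Z$ or $\bar Z$. For every matrix $A\ne0$,
$$
P\bigl(\|Ax\|\le c\|A\|_{\HS}\bigr)\le C\exp\bigl(-c\|A\|_{\HS}^2/\|A\|^2\bigr).
$$
\end{lemma}

\begin{proof}
For an independent copy $x'$ we have $P(\|Ax\|\le t)^2\le P(\|A(x-x')\|\le2t)$. Multiplying the coordinates $d_b$ of $x-x'$ by independent signs does not change its law. Choose $c_1>0$ with $P(c_1\le|d_b|\le1/c_1)\ge c_1$, and let $I$ be the set of $b$ for which this event occurs. By Chernoff's bound, the columns of $A$ indexed by $I$ carry at least a fraction $c_1/2$ of $\|A\|_{\HS}^2$, outside an event of the stated probability.

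Condition on everything except the signs in $I$. The norm is then a convex function of these signs, with Lipschitz constant $\|A\|/c_1$ and second moment at least $c_1^3\|A\|_{\HS}^2/2$. By Talagrand's inequality it has Gaussian tails on the scale $\|A\|$ around its median. The median is therefore at least $c\|A\|_{\HS}-C\|A\|$, and the claim follows.
\end{proof}

\section{The resolvent along the minors}

We reveal the matrix row by row, as in the classical martingale method \cite{BS}. At the same time we move the spectral parameter, so that the error in the semicircle law enters only quadratically. This is the method of characteristics, used for matrix diffusions in \cite{HL,SW}. Here the size of the minor plays the role of time.

Let $\ell\ge1$ and $K\ell\le D\le n^{1-\eps/4}$, where $K$ is a large constant. Put $\eta=D/(n\theta)$, and let $\omega$ solve $\omega+1/\omega=y+\ii\eta$ with $|\omega|>1$. Since $\eta\ll\theta^2$,
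$$
\omega=\omega_0\Bigl(1+(1+o(1))\frac\eta{2\sin\theta}\Bigr).
$$
For $0\le k\le n$, let $H_k$ be the upper left $k\times k$ block of $W_n$. Put $t_k=k/n$ and $L_k(z)=\tr\log(z-H_k)$. For $\zeta$ near $\omega$ define
\begin{gather*}
z_k=\zeta+t_k/\zeta,\qquad J_k=z_k'=1-t_k/\zeta^2,\qquad G_k=(z_k-H_k)^{-1},\\
\delta_k=\frac1n\tr G_k-\frac{t_k}\zeta,\qquad\Phi_k=L_k(z_k)-k\log\zeta-\frac{k^2}{2n\zeta^2}.
\end{gather*}
Primes denote derivatives in $\zeta$. Unless stated otherwise, everything is evaluated at $\zeta=\omega$. Differentiation gives
\begin{equation}\label{der}
\Phi_k'=nJ_k\delta_k .
\end{equation}

Put $s_k=|\omega|^2-t_k$, $\eta_k=\Im z_k$, $D_k=n\theta\eta_k$ and $\rho_k=\eta_k/|J_k|$. From $\eta_k=s_k\Im\omega/|\omega|^2$ and $|\omega^2-t_k|^2=s_k^2+4t_k(\Im\omega)^2$ we get
$$
\eta_k\asymp\theta s_k,\qquad D\le D_k\asymp n\theta^2s_k,\qquad|J_k|\asymp s_k+\theta,\qquad\rho_k\asymp\min(s_k,\theta).
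$$
In particular $\rho_k\le C\rho_j$ for $j\le k$, and $\rho_k/\rho_j\le Cs_k(1/s_j+R)$. Since $s_j=s_k+(k-j)/n$, it follows that
\begin{equation}\label{sums}
\sum_{j\le k}\frac{\rho_k}{\rho_j}\frac1{ns_j}\le C+O_*(D_k/n),\qquad\sum_{j\le k}\frac{\rho_k}{\rho_j}=O_*(D_k).
\end{equation}
Similarly,
\begin{equation}\label{sums2}
\sum_{j\le n}\frac1{n\eta_j}=O_*(1),\qquad\sum_{j\le n}\frac1{ns_jD_j}\le\frac CD .
\end{equation}

Let $S_j=\det(z_j-H_{j+1})/\det(z_j-H_j)$. Given $H_j$, this is the variable $S$ of Section 4, with $\hat S=\hat S_j:=\zeta-\delta_j$. We write $\E_j$ and $\V_j$ for the mean and variance given $H_j$. Define
\begin{gather*}
X_j=\log S_j-\log\hat S_j,\qquad Q_j=\log\hat S_j-\log\zeta+\delta_j/\zeta,\\
e_j=\frac1{2n\zeta^2}+\sum_{m\ge2}\frac{\tr G_j^m}{m(n\zeta)^m}.
\end{gather*}
We have $L_{j+1}(z_j)-L_j(z_j)=\log S_j$ and $z_{j+1}-z_j=1/(n\zeta)$. Expanding $L_{j+1}$ around $z_{j+1}$ and summing over $j$ gives the exact identity
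\begin{equation}\label{id}
\Phi_k=\sum_{j<k}(X_j+Q_j+e_{j+1})+\delta_k/\zeta .
\end{equation}
Its point is that $Q_j$ is quadratic in $\delta_j$.

Call $k$ \emph{good} if $|\delta_k|\le\theta/10$ and $\max_b|(G_k)_{bb}|\le R^2/2$. This property depends only on $H_k$.

\begin{proposition}\label{apriori}
If $K$ is large enough, there is a deterministic $\gamma=O_*(p+\ell/n)$ with the following property. With probability at least $1-Ce^{-\ell}\log n$, every $k\le n$ is good and satisfies
$$
|\delta_k|+\rho_k|\delta_k'|\le C\theta\,(\ell/D_k+\gamma).
$$
\end{proposition}

\begin{proof}
We use two elementary facts. Deleting a row and the corresponding column changes the trace of the resolvent at $z$ by at most $1/\Im z$. Moreover, the Stieltjes transform $f$ of a positive measure satisfies
\begin{equation}\label{harnack}
|f(z')-f(z)|\le\frac{|z'-z|}{\Im z}\Bigl(1+\frac{|z'-z|}{\Im z'}\Bigr)|\Im f(z)| .
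\end{equation}

Let $\mathcal U_k$ be the closed disc of radius $c_0\rho_k$ around $\omega$, for a small constant $c_0$. On it $|z_k(\zeta)-z_k(\omega)|\le Cc_0\eta_k$. Suppose $|\delta_k|\le\theta/10$. Then \eqref{harnack} and the identity $\eta_k\|G_k\|_{\HS}^2=|\Im\tr G_k|$ show that, throughout $\mathcal U_k$,
\begin{equation}\label{disc}
|\delta_k|\le\theta/5,\qquad n^{-2}\|G_k\|_{\HS}^2+|e_k|\le C/(ns_k).
\end{equation}
The two facts also give $|\delta_{k+1}-\delta_k|\le C\theta/D$. If $k$ is good, then the diagonal of $G_k(\zeta)$ belongs to the set $\mathcal W$ associated with $z_k(\zeta)$, for every $\zeta\in\mathcal U_k$.

\emph{Step 1: the diagonal entries.} We claim that, outside an event of probability $Ce^{-\ell}\log n$, every $k$ with $|\delta_k|\le\theta/10$ is good.

First let $D\ge\log^2n$. We prove the stronger bound $|(G_k)_{bb}|\le C/\theta$. For $k\le n/2$ it follows from $\eta_k\ge c\theta$. For $k>n/2$, let $G^{(b)}$ be the resolvent at $z_k$ of $H_k$ with row and column $b$ deleted. The condition $|\delta_k|\le\theta/10$ forces $\eta_k\|G^{(b)}\|_{\HS}^2\ge n\theta/10$. Condition on a minor with the latter property, and let $h$ be the deleted column without its diagonal entry. By Lemma \ref{ball},
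$$
|(G_k)_{bb}|^{-1}\ge\eta_k\|G^{(b)}h\|^2\ge c\theta
$$
outside probability $Ce^{-cD}$. A union bound over $k$ and $b$ proves the claim. Steps 2 and 3 then prove the proposition for $D\ge\log^2n$.

For $D<\log^2n$, apply that case with $\ell^+=\log^2n$ and $D^+=K\ell^+$, marking its parameters by $+$. It bounds the diagonal of $(z_k^+-H_k)^{-1}$ by $C/\theta$ for all $k$. We have $|z_k-z_k^+|\le Cs_n^+(s_k^++\theta)\le C\eta_k^+$ and $\eta_k^+\le C\eta_k\log^2n$. So \eqref{harnack} gives $|(G_k)_{bb}|\le C\theta^{-1}\log^2n\le R^2/2$, and the claim holds here too.

\emph{Step 2: the terms $X_j$.} Let $m\in\{1,2\}$. By the Schwarz integral formula, $\rho_j^mX_j^{(m)}$ is the average of $\Im X_j$ over $\partial\mathcal U_j$ against a bounded deterministic kernel. We always have $|\Im X_j|\le\pi$. For good $j$, Lemma \ref{row}, with \eqref{xi} and \eqref{disc}, therefore gives
$$
\rho_j^m|X_j^{(m)}|\le C,\qquad\rho_j^m|\E_jX_j^{(m)}|+\rho_j^{2m}\V_j(X_j^{(m)})\le\frac C{ns_j}+O_*(p).
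$$
Freedman's inequality \cite{Fre} says that a real martingale with increments at most $1$ and predictable variance at most $u$ has maximal modulus $O(\ell+\sqrt{u\ell})$ outside probability $2e^{-\ell}$. Divide the indices $k$ into $O(\log n)$ blocks on which $s_k$ varies by at most a factor $2$. Apply Freedman's inequality up to the end of each block, to real and imaginary parts, and use \eqref{sums}. Outside probability $Ce^{-\ell}\log n$ we obtain
\begin{equation}\label{force}
\rho_k^m\Bigl|\sum_{j<k,\ j\text{ good}}X_j^{(m)}\Bigr|\le C\ell+O_*(pD_k)\qquad(k\le n,\ m=1,2).
\end{equation}

\emph{Step 3: induction.} Work on the events of Steps 1 and 2. Put $B_{k,m}=\rho_k^m|\Phi_k^{(m)}|$ and $A_k=(B_{k,1}+B_{k,2})/D_k$. By \eqref{der},
$$
|\delta_k|=\theta B_{k,1}/D_k,\qquad\rho_k|\delta_k'|\le C\theta A_k .
$$
It is thus enough to prove that
\begin{equation}\label{ind}
B_{k,m}\le K_m(\ell+\gamma_mD_k),\qquad\gamma_m=R^{C_m}(p+\ell/n),\qquad m=1,2,
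\end{equation}
for suitable constants $K_1\le K_2$ and absolute constants $C_1\le C_2$. This is trivial for $k=0$.

Assume \eqref{ind} for all $j<k$. If $K$ is large, these $j$ satisfy $|\delta_j|\le\theta/20$ and are good. Hence $|\delta_k|\le\theta/10$, and \eqref{disc} holds up to index $k$. Cauchy's estimate gives $|\delta_j''|\le C\theta/\rho_j^2$, and so
$$
\rho_j|Q_j'|\le C\theta^2A_j^2,\qquad\rho_j^2|Q_j''|\le C\theta^2(A_j^2+B_{j,1}/D_j).
$$
Differentiate \eqref{id}. Use \eqref{force} for the $X_j$, and use Cauchy's estimate, \eqref{disc} and \eqref{sums} for the $e_j$ and for $\delta_k/\zeta$. For large $K_1$ and $C_1$, which we now fix, this gives
\begin{align*}
B_{k,1}&\le\tfrac12K_1(\ell+\gamma_1D_k)+C\theta^2\sum_{j<k}\frac{\rho_k}{\rho_j}A_j^2,\\
B_{k,2}&\le\tfrac12K_1(\ell+\gamma_1D_k)+C\theta^2\sum_{j<k}\frac{\rho_k}{\rho_j}\Bigl(A_j^2+\frac{B_{j,1}}{D_j}\Bigr).
\end{align*}
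Recall that $\theta^2/D_j\asymp1/(ns_j)$ and $\ell/D_j\le1/K$. By \eqref{sums} and the induction hypothesis, the terms $B_{j,1}/D_j$ contribute at most $CK_1\ell+O_*(\gamma_1D_k)$. Choose $K_2\ge2K_1$ and $C_2$ so that this is at most $\frac12K_2(\ell+\gamma_2D_k)$. The terms $A_j^2$ contribute at most
$$
CK_2^2K^{-1}(\ell+\gamma_1D_k)+O_*(\gamma_2^2D_k).
$$
Since $p+\ell/n\le Cn^{-\eps/4}$, this is less than $\frac12K_1(\ell+\gamma_1D_k)$ for large $K$ and small $\kappa$. The induction is complete.
\end{proof}

\section{Martingale approximation of the counting function}

We return to the real axis with Pleijel's inequality \cite{Ple}. For $0<\varphi<\pi$,
$$
\bigl|\varphi-\pi1_{\{\varphi\ge\pi/2\}}-\sin\varphi\cos\varphi\bigr|\le C\sin^2\varphi .
$$
Take $\varphi=\arg(y+\ii\eta-x)$, and integrate in $x$ against $\sum_j\delta_{\lambda_j}$ and against $n\varrho_{sc}$. Note that $\log\omega+1/(2\omega^2)=\int\log(z_n-x)\,d\varrho_{sc}(x)$. Whenever $|\delta_n|\le\theta$, we obtain
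\begin{equation}\label{ple}
\pi\bigl(N(y)-n\varrho_{sc}([y,\infty))\bigr)=\Im\Phi_n+O(D).
\end{equation}

\begin{proposition}\label{mart}
Let $\ell\ge1$ and $D=K\ell\le n^{1-\eps/4}$. Let
$$
\mathcal M=\frac1\pi\sum_{j<n,\ j\text{ good}}(\arg S_j-\E_j\arg S_j).
$$
This is a martingale with increments at most $1$; denote its predictable variance by $\langle\mathcal M\rangle$. There is a deterministic number
$$
m_\ell=n\varrho_{sc}([y,\infty))+b_n+O(\ell+n^{-\tau}v_n)
$$
such that, with probability at least $1-Ce^{-\ell}\log n$,
\begin{align}
|N(y)-m_\ell-\mathcal M|&\le C\bigl(\ell+n^{-\tau}\sqrt{v_n\ell}\bigr),\label{rep}\\
\bigl|\langle\mathcal M\rangle^{1/2}-\sigma_n\bigr|&\le C\bigl(\sqrt{1+\log\ell}+n^{-\tau}\sqrt{v_n}\bigr).\label{bra}
\end{align}
\end{proposition}

\begin{proof}
Let $\Omega$ be the event of Proposition \ref{apriori}. Write $w^j,F_j,Y_j,\nu_j,\psi_j$ for the objects of Section 4 at step $j$. On $\Omega$ we have $\psi_j^2\le C/(ns_j)$.

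The $n$ columns of the upper triangle of $W_n$ are independent. Changing one of them changes $G_j$ by a matrix of rank at most $2$ and norm at most $2/\eta_j$. Hence
\begin{equation}\label{bd}
\|w^j-\tilde w^j\|_1\le4/\eta_j .
\end{equation}
By McDiarmid's inequality, a function which changes by at most $d$ when one column is changed lies within $d\sqrt{n\ell}$ of its mean outside probability $2e^{-\ell}$.

\emph{Step 1: most diagonal entries are close to $\omega_0^{-1}$.} The Schur complement formula and \eqref{L1} give $\E|1/w^j_b-\hat S_j|\le C\sqrt p/\eta_j$. Consider
$$
\mathcal V=\frac1{n^2}\sum_{j<n}\sum_{b\le j}\Bigl(\min(1,|w_b^j-\omega_0^{-1}|)-2|\hat S_j-\omega_0|\Bigr)_+ .
$$
Each summand is at most $2|1/w_b^j-\hat S_j|$, so $\E\mathcal V=O_*(\sqrt p)$ by \eqref{sums2}. By \eqref{bd}, one column changes $\mathcal V$ by $O_*(1/n)$. We may therefore add to $\Omega$ the condition $\mathcal V=O_*(\sqrt p+\sqrt{\ell/n})$. By Proposition \ref{apriori}, $n^{-1}\sum_j|\hat S_j-\omega_0|=O_*(p+\ell/n)$ on $\Omega$. As $|w_b^j|\le R^2$, we conclude that on $\Omega$
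\begin{equation}\label{nu}
\frac1n\sum_j\nu_j=O_*(n^{-\eps/8}),\qquad\frac1{n^2}\sum_{j,b}|w_b^j|^2=O(1).
\end{equation}

\emph{Step 2: the variance.} We have
$$
\frac1n\|G_j\|_{\HS}^2=\frac{t_j}{s_j}+O\Bigl(\frac{|\delta_j|}{\eta_j}\Bigr),\qquad\frac1n\tr G_j^2=\frac{t_j}{\omega^2-t_j}-\frac{\delta_j'}{J_j}.
$$
On $\Omega$ both error terms are $O((\ell/D_j+\gamma)/s_j)$. By \eqref{sums2}, their averages over $j$ are $O(1)$. Comparing the main terms with integrals gives
\begin{equation}\label{logs}
\begin{aligned}
\sum_j\frac{\|G_j\|_{\HS}^2}{n^2|\omega|^2}&=\log\frac1{s_n}+O(1),\\
\sum_j\frac{\tr G_j^2}{n^2\omega^2}&=-\log(1-\omega^{-2})+O(1)=\log\frac1\theta+O(1).
\end{aligned}
\end{equation}
Replacing $\omega$ by $\hat S_j$ in the denominators costs $O(\sum_j|\delta_j|/(ns_j))=O(1)$. Now use $2(\Im u)^2=|u|^2-\Re u^2$, together with \eqref{Y2}, \eqref{nu} and $s_n\asymp D/(n\theta^2)$. This gives
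$$
\sum_j\E_j\bigl(\Im(Y_j/\hat S_j)\bigr)^2=\frac1\beta\log\frac\theta{s_n}+O(1)=\pi^2g_n(y)+O(1+\log\ell).
$$
By \eqref{xi}, $\sum_{j<n}j\,\V(\xi(r))=\binom n2\E\xi(r)^2+O(1)$. The squares of the errors in \eqref{rowV} sum to $O_*(n^{-\eps/8}v_n)+O(1)$. The triangle inequality in $\ell^2$ now gives \eqref{bra}.

\emph{Step 3: the drift.} Take imaginary parts in \eqref{id} with $k=n$, and insert \eqref{rowE}. The second sum in \eqref{logs} has bounded imaginary part. With \eqref{Y2} and \eqref{nu}, this shows that the terms $\Im(\hat S_j^{-2}\E_jY_j^2)$ sum to $O(1)$. The same holds for the $\Im e_j$, since the terms with $m\ge3$ in $e_j$ are $O(1/(ns_jD_j))$. The errors in \eqref{rowE} sum to $O_*(p\sqrt n)+O(1)$.

We have $|Q_j|\le C|\delta_j|^2$. By \eqref{sums2}, the $Q_j$ with $\gamma D_j\le\ell$ therefore sum to $O(\ell^2/D)=O(\ell)$. Together with \eqref{ple}, this shows that on $\Omega$
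\begin{gather*}
\pi\bigl(N(y)-n\varrho_{sc}([y,\infty))-\mathcal M\bigr)=\Xi+O(\ell)+O_*(p\sqrt n),\\
\Xi=\sum_{j<n}F_j(w^j)+\sum_{j<n,\ \gamma D_j>\ell}\Im Q_j .
\end{gather*}
In the last sum $|\delta_j|\le C\gamma$, and on that disc $\Im Q_j$ is a $C\gamma$-Lipschitz function of $\delta_j$. Extend this function to $\C$, and extend $F_j$ from $\mathcal W$ to $\C^j$, keeping the Lipschitz constants. This defines $\Xi$ for every matrix.

By Lemma \ref{row}, \eqref{bd} and \eqref{sums2}, one column changes $\Xi$ by $O_*(p+\ell/n)$. Outside probability $2e^{-\ell}$ we therefore have
$$
|\Xi-\E\Xi|=O_*\bigl((p+\ell/n)\sqrt{n\ell}\bigr)\le n^{-\tau}\sqrt{v_n\ell}+\ell .
$$
This proves \eqref{rep} with $m_\ell=n\varrho_{sc}([y,\infty))+\E\Xi/\pi$.

Finally, \eqref{rowF} and \eqref{nu} show that on $\Omega$
$$
\Xi=\pi b_n+O(1)+O_*(n^{-\eps/8}v_n)+O(n\gamma^2)=\pi b_n+O(\ell+n^{-\tau}v_n).
$$
If our events have a common point, the same estimate follows for $\E\Xi$. Otherwise the probability bound is vacuous, and we take $m_\ell=n\varrho_{sc}([y,\infty))+b_n$.
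\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{hyp}, $n^{-\tau}\sqrt{v_n}\le n^{-\tau/2}\sigma_n$. We will only use values $\ell\le\sigma_n^2+2\log^2n$. These are admissible, since $\sigma_n^2\le Cn^{1-\eps/2}$. For them \eqref{bra} reads $|\langle\mathcal M\rangle-\sigma_n^2|\le u_n\sigma_n^2$, where $u_n\to0$ does not depend on $\ell$.

Stop the martingale before its predictable variance exceeds $(1+u_n)\sigma_n^2$. If the variance ends below $(1-u_n)\sigma_n^2$, append independent signs until it reaches that value. The resulting martingale $\mathcal M^*$ equals $\mathcal M$ on the event of Proposition \ref{mart}, and its predictable variance is always $(1+o(1))\sigma_n^2$. A centered variable $d$ with $|d|\le1$ satisfies $\log\E e^{xd}=\frac12x^2\E d^2\,(1+O(|x|))$ for $|x|\le1$. Successive conditioning gives
\begin{equation}\label{mgf}
\log\E e^{x_n\mathcal M^*}=\tfrac12x_n^2\sigma_n^2(1+o(1))\qquad\text{whenever }x_n\to0 .
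\end{equation}

Take first $\ell_0=(\log n)^{1/4}$. The error in \eqref{rep} is $o(\sigma_n)$, so \eqref{mgf} gives $(N(y)-m_{\ell_0})/\sigma_n\to N(0,1)$.

Next take $\ell=\ell_0+t$ with $1\le t\le\log^2n$. Then \eqref{rep}, and \eqref{mgf} with $x_n=\pm1/\sigma_n$, give $P(|N(y)-m_\ell|>Ct\sigma_n)\le Ce^{-t}$. After enlarging $C$, the same bound holds with a median of $N(y)$ in place of $m_\ell$. As $0\le N(y)\le n$, the fourth moments of $(N(y)-m_{\ell_0})/\sigma_n$ are bounded. Hence $\E N(y)=m_{\ell_0}+o(\sigma_n)$ and $\V(N(y))\sim\sigma_n^2$. This proves the CLT and \eqref{mean}.

Finally let $1\ll a_n\ll\sigma_n$, and take
$$
\ell=a_n^2\min\bigl(\sqrt{\sigma_n/a_n},\ \log n\bigr).
$$
Then $\ell\gg a_n^2+\log\log n$, so the exceptional event is negligible at speed $a_n^2$. The error in \eqref{rep} is $o(a_n\sigma_n)$. By \eqref{mgf} and the G\"artner--Ellis theorem, $\mathcal M^*/\sigma_n$ satisfies the MDP at scale $a_n$. By exponential equivalence \cite[Theorem 4.2.13]{DZ}, so does $(N(y)-m_\ell)/\sigma_n$. Comparison with the CLT shows that $m_\ell-\E N(y)=o(a_n\sigma_n)$, which completes the proof.
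\end{proof}

\section{Local moderate deviations without a fourth moment}

As in \cite{Gus,DE2}, we pass to single eigenvalues through the relation
\begin{equation}\label{rel}
\lambda_{n-i}<y\quad\Longleftrightarrow\quad N(y)\le i .
\end{equation}
An extra argument is needed here, because the error in \eqref{mean} may be much larger than $\sigma_n$.

\begin{theorem}\label{local}
Assume \eqref{mom}. For $i=i(n)$, define $y_n$ by $\varrho_{sc}([y_n,\infty))=i/n$, and suppose that $y_n$ satisfies \eqref{hyp}. Let $\bar y$ be a median of $\lambda_{n-i}$. Then
$$
\frac{n\varrho_{sc}(y_n)}{\sigma_n}\,(\lambda_{n-i}-\bar y)
$$
converges in distribution to $N(0,1)$ and satisfies the MDP at every scale $1\ll a_n\ll\sigma_n$.
\end{theorem}

\begin{proof}
Since $|1-re^{-2\ii\theta}|\ge(1+r)\sin\theta$, we have $|\partial_y\xi_y(r)|\le C\min(r,1)/\sin^2\theta$. Uniformly for $|y-y_n|\le2n^{-\tau/2}$, it follows that $\sigma_n(y)\sim\sigma_n$ and $\varrho_{sc}(y)\sim\varrho_{sc}(y_n)$. The results of Sections 4--6 thus apply at all these levels, by reflection if the level is negative. By \eqref{mean}, \eqref{rel} and Chebyshev's inequality at $y_n\pm n^{-\tau/2}$, we have $|\bar y-y_n|\le n^{-\tau/2}$.

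Put $y(k)=\bar y+k/(n\varrho_{sc}(y_n))$ for real $k$. We claim that
\begin{equation}\label{inc}
\frac{N(\bar y)-N(y(k))}k\to1\quad\text{in probability, if }c\sigma_n\le|k|\le\sigma_n^2 .
\end{equation}
Let $\theta=\arccos(|y_n|/2)$. Fix a small $u>0$ and put $\eta=u|k|/(n\theta)$. On the segment from $\bar y+\ii\eta$ to $y(k)+\ii\eta$ choose $O(u^{-2})$ points with spacing at most $u\eta$, including the endpoints. Regard $\delta_n$ and $\Phi_n$ as functions of $z=z_n$, so that $d\Phi_n/dz=n\delta_n$.

Apply Proposition \ref{apriori} with $\ell=(\log n)^{1/4}$ and $D\asymp u|k|$. With probability tending to one, $\delta_n=o(\theta)$ at all the chosen points. By \eqref{harnack}, $|\delta_n|\le Cu\theta$ on the whole segment, so $\Phi_n$ varies by $O(u|k|)$ along it. Using \eqref{ple} at both endpoints gives $N(\bar y)-N(y(k))=k+O(u|k|)$. Letting $u\to0$ proves \eqref{inc}.

Let $d_n=(i-\E N(\bar y))/\sigma_n$, and let $\mathcal N$ be the standard normal distribution function. For $x\ne0$, \eqref{rel}, \eqref{inc} and Theorem \ref{main} give
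$$
P\bigl(\lambda_{n-i}<y(x\sigma_n)\bigr)=\mathcal N(x+d_n)+o(1).
$$
The left-hand side is at least $1/2$ for $x>0$ and at most $1/2$ for $x<0$. Hence $d_n\to0$, and the CLT follows.

For the MDP, take $k=xa_n\sigma_n$ with $x\ne0$. By \eqref{inc} and the variance asymptotics, $\E N(y(k))=i-(x+o(1))a_n\sigma_n$. The MDP for $N(y(k))$ and \eqref{rel} now give
\begin{align*}
a_n^{-2}\log P(\lambda_{n-i}\ge y(k))&\to-x^2/2\qquad(x>0),\\
a_n^{-2}\log P(\lambda_{n-i}<y(k))&\to-x^2/2\qquad(x<0).
\end{align*}
The rate $x^2/2$ is continuous and strictly monotone on each half-line, so these tail limits imply the MDP.
\end{proof}

\end{document}
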